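\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gdet}{\mathcal{G}^{\mathrm{det}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\PR}{\textsc{PredictorRefine}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\xhdr}[1]{\vspace{6pt}\noindent{\bf #1.}}

\begin{document}

\title{Predictor Refinement by Gaussian Elimination}
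\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictor refinement asks how to make each of several calibrated predictors as informative as their pooled information allows. Tang and Zhang proved that the problem is solvable in polynomial time when randomized outputs are allowed. For deterministic predictors, they proved that it is solvable in polynomial time with two inputs and $\NP$-hard with arbitrarily many.

We give short, self-contained proofs of all three statements. The randomized result follows from one identity that reverses a garbling, together with a classical elimination procedure. It needs neither linear programming nor a normal form for predictors. The two-input result follows from one identity for supports, in place of a graph decomposition. For hardness, we build an instance whose observable space has a one-line description. This instance has only three predictors, so the simpler reduction also shows that hardness begins at three inputs.
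\end{abstract}

\section{Introduction}

A \emph{calibrated} predictor reports, with each of its signals, the true conditional probability of the outcome. Each report is therefore a linear equation in the unknown outcome probabilities. When several predictors are available, their equations can be combined, and this may justify predictions that none of them could make alone.

\xhdr{Example: two rain forecasters}
Suppose there are three equally likely weather patterns, A, B, and C. One forecaster pools A with B and reports $0.2$, and reports $0.8$ on C. Another reports $0.1$ on A, and pools B with C and reports $0.55$. Neither isolates B. Yet calibration forces the chance of rain under B to be $2\cdot0.2-0.1=0.3$, so both can upgrade to a forecaster that separates all three patterns.

\medskip
\citet{TZ-refine} formalized such upgrades as \emph{predictor refinement} and classified the complexity of finding maximal ones. Their proofs use linear programs over a polyhedral cone, a decomposition of a bipartite graph at its cut vertices, and a reduction with a growing number of predictors. This paper addresses the following question:
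\begin{quote}
How much of this machinery does the classification need?
\end{quote}

\subsection{Setting up the Problem}

\xhdr{Signals as vectors}
A signal is described by the vector of probabilities with which the features emit it. A predictor is then a bag of nonnegative vectors summing to $\one$. It is \emph{constructible} if its vectors lie in the span $W$ of the input vectors. One predictor \emph{dominates} another if it can simulate the other's signal, but not conversely. The task is to replace each input by an undominated constructible predictor that dominates it, when there is one.

\xhdr{Atoms}
Both of our algorithms repeat one operation: compute the subspace of $W$ supported within the support of a given signal vector. If this subspace is a line, we call the vector an \emph{atom}. Otherwise, the subspace supplies a direction along which to split the signal.

\subsection{Results and Techniques}

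We prove both headline theorems of \citet{TZ-refine}, in the formal versions given by their Theorems~4.2, 4.7, and~5.1 and Corollary~4.3. The only outside results we use are that Gaussian elimination runs in polynomial time and that positive one-in-three satisfiability is $\NP$-complete.

\xhdr{Deterministic predictors}
The first theorem is theirs, except that the number of inputs in the hardness statement drops from unbounded to three.

\begin{theorem}[informal]
For deterministic inputs and outputs, predictor refinement is solvable in polynomial time with two inputs, and is $\NP$-hard with three or more.
\end{theorem}

With two inputs, a vector of $W$ is a difference $\alpha-\beta$ of a function of the first signal and a function of the second. Suppose the vector is supported in one input cell. After a common shift, replacing all nonzero values of $\alpha$ and $\beta$ by $1$ shows that the indicator of its support also lies in $W$. Hence any cell that is not an atom can be split at once. This replaces the overlap graph and the three-part branch decomposition of \citet[Lemma~4.8]{TZ-refine}. The gain is in the proof only, as their graph algorithm runs faster.

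For hardness, two predictors encode the equations of all clauses simultaneously, and the remaining one makes the occurrences of each variable agree. A single formula for $W$ then shows which cells can be split.

\xhdr{Randomized predictors}
The second theorem concerns the unrestricted problem.

\begin{theorem}[informal]
With randomized outputs, predictor refinement is solvable in polynomial time for any number of inputs, using only Gaussian elimination and ratio tests.
\end{theorem}

We keep Tang and Zhang's plan of peeling indecomposable pieces off each input vector. Their proof of it uses polynomial-time linear programming and five lemmas (5.2--5.5 and~B.1). These relate extreme rays to minimal supports, find and peel off such rays, and compare predictors through a normal form in which proportional signals are merged. Ours uses two lemmas. The first writes down the reverse of any garbling from a constructible predictor onto a bag of atoms, which gives both maximality and strictness without a normal form. The second uses one subtraction step both to find an atom and to peel it off. It includes the bound on the sizes of all intermediate numbers.

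\subsection{Further Related Work}

The model is due to \citet{TZ-refine}. We also borrow from their reduction the use of homogeneous equations whose nonconstant $0/1$ solutions encode exact covers up to complementation. A companion paper \citep{TZ-aggregate} compares predictors by the Blackwell order on their numerical predictions. It proves hardness of deterministic outputs with two inputs, one of which is randomized. We know of no earlier hardness result for refinement with a fixed number of deterministic inputs.

In polyhedral theory, atoms are the nonnegative \emph{elementary vectors} of $W$, and decomposition into atoms is a case of the conformal decomposition theorem of \citet{Rockafellar}. We claim no novelty for this step, which is our Lemma~\ref{lem:split}. Our proof of it follows the classical induction, as presented by \citet[Lemma~2 and Theorem~3]{MR}, and polynomial-time versions are known (see, e.g., \citealp{Natura}). The reversal in Lemma~\ref{lem:reverse} is a form of Bayes' rule. It parallels the fact that rank-one quantum measurements are maximal under post-processing \citep{MdM}.

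In statistical data security, one asks which sums are determined by published totals. \citet{Kao} relates such sums in two-way tables to graph cuts. \citet{Mezzini} studies sets whose indicators lie in the row space of an incidence matrix, giving a linear-time search algorithm for graphs and recalling that the problem is $\NP$-complete for hypergraphs. Our Lemma~\ref{lem:support} is close to the classical fact that elementary vectors of a totally unimodular system can be scaled to have entries $0,\pm1$ (see \citealp{ENV}). We prove it directly.

\section{Preliminary}

Let $[n]$ be the feature space, with a known distribution $\lambda$. The label $Y$ is binary, and the Bayes probabilities $q_x=\mathbb{P}[Y=1\mid x]$ are unknown. A \emph{predictor} $f$ has a finite signal set, emits signal $s$ on feature $x$ with probability $T_f(s\mid x)$, and reports a prediction $p_f(s)$. All predictors are calibrated, meaning that $p_f(s)=\mathbb{E}[Y\mid s]$ for every signal of positive probability. We discard signals that no feature emits.

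A predictor is \emph{deterministic} if every $T_f(s\mid x)$ is $0$ or $1$. Its signals then partition $[n]$ into \emph{cells}.

\begin{definition}[Informational dominance]
We write $h\succeq g$ if some stochastic kernel $H$ from the signals of $h$ to those of $g$, called a garbling, satisfies $T_g(s\mid x)=\sum_t H(s\mid t)\,T_h(t\mid x)$ for all $s$ and $x$. We say that $h$ dominates $g$, written $h\succ g$, if $h\succeq g$ and $g\not\succeq h$.
\end{definition}

\xhdr{The refinement problem}
Given inputs $f_1,\dots,f_k$, let $\G$ be the class of constructible predictors (Definition~\ref{def:constructible}), and let $\Gdet$ consist of its deterministic members. A member of a class is \emph{undominated} in that class if no member dominates it.

\begin{quote}
\PR:\\
\textbf{Input:} $\lambda$ and the kernels and predictions of $f_1,\dots,f_k$, as rationals in binary.\\
\textbf{Task:} for each $j$, output an undominated member $g_j$ of $\G$ with $g_j\succ f_j$ if one exists, and output $f_j$ otherwise.
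\end{quote}
In the \emph{deterministic version}, the inputs are deterministic and $\Gdet$ replaces $\G$.

\section{Observable Linear Information}
\label{sec:linear}

This section recalls the linear formulation of \citet{TZ-refine} and introduces the subroutine used by both algorithms.

\subsection{Bags of Vectors and Constructible Predictors}
\label{subsec:bags}

The vector of a signal $s$ of $g$ is $v_{g,s}=(T_g(s\mid x))_{x\in[n]}$. Kernels thus correspond to finite bags of nonzero nonnegative vectors with sum $\one$, and the garbling condition reads
\begin{equation}
\label{eq:garble}
v_{g,s}=\sum\nolimits_t H(s\mid t)\,v_{h,t}\qquad\text{for every }s.
\end{equation}
In particular, if $h$ arises by splitting each vector of $g$ into nonnegative summands, then $h\succeq g$: send each summand to the vector it came from.

Let $M$ be the matrix whose rows are the signal vectors of all the inputs, and let $W\subseteq\R^n$ be its row space.

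\begin{definition}[Constructible predictors]
\label{def:constructible}
A predictor is constructible if all its signal vectors lie in $W$. A set $S\subseteq[n]$ is observable if its indicator $\one_S$ lies in $W$.
\end{definition}

Tang and Zhang state this condition after merging proportional vectors, which does not affect membership in $W$. Every input is constructible.

\xhdr{Computing the predictions}
Gaussian elimination solves rational linear systems, and finds bases of kernels and row spaces, in time polynomial in the binary input length \citep{Edmonds}. Put $y=(\lambda_xq_x)_{x\in[n]}$. A signal with vector $v$ has probability $\lambda^\top v$ and calibrated prediction $v^\top y/\lambda^\top v$. Hence $b=My$ is known: each entry is the probability of an input signal times its prediction. For a signal vector $v\in W$, solve $M^\top\xi=v$ and report $\xi^\top b/\lambda^\top v=v^\top y/\lambda^\top v$. If $\lambda^\top v=0$, any prediction will do. Our algorithms therefore only need to find the output vectors.

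\subsection{Atoms}
\label{subsec:atoms}

\begin{definition}[Atoms]
For $u\in W$, let $W(u)=\{w\in W:\supp(w)\subseteq\supp(u)\}$. An atom is a nonzero nonnegative vector $u\in W$ with $W(u)=\R u$.
\end{definition}

The space $W(u)$ consists of the vectors $M^\top\xi$ whose coordinates outside $\supp(u)$ vanish. So Gaussian elimination finds a basis $\B(u)$ of it in polynomial time, from $M$ and the \emph{set} $\supp(u)$ alone. In particular, we can test whether $u$ is an atom. By clearing denominators and changing signs, we take each vector of $\B(u)$ to be integral and to have a positive entry.

\section{Hardness and an Efficient Algorithm for Deterministic Predictors}
\label{sec:det}

In this section, all predictors are deterministic. Call a cell \emph{splittable} if it has a nonempty proper observable subset. The following observation of \citet{TZ-refine} reduces refinement to finding splittable cells.

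\begin{lemma}
\label{lem:det}
We have $h\succ g$ if and only if the partition of $h$ strictly refines that of $g$. If $g\in\Gdet$ has no splittable cell, it is undominated in $\Gdet$. If it has one, some undominated member of $\Gdet$ dominates it.
\end{lemma}

\begin{proof}
In Eqn.~\eqref{eq:garble}, each $t$ has $H(s\mid t)>0$ for some $s$, which puts cell $t$ inside cell $s$. Conversely, refining a partition splits its vectors. So $\succeq$ is refinement of partitions, which gives the first two claims. If a cell $A$ of $g$ has a nonempty proper observable subset $S$, then replacing $A$ by $S$ and $A\setminus S$ gives a strict refinement of $g$ in $\Gdet$. Among all strict refinements of $g$ in $\Gdet$, one with the most cells is undominated.
\end{proof}

\subsection{\texorpdfstring{$\NP$-Hardness with $k=3$}{NP-Hardness with k=3}}

The decision problem \textsc{ifRefinable} asks whether some undominated member of $\Gdet$ dominates $f_1$. By Lemma~\ref{lem:det}, it asks whether $f_1$ has a splittable cell.

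\begin{theorem}
\label{thm:hard}
\textsc{ifRefinable} is $\NP$-hard for every fixed $k\ge3$.
\end{theorem}

A solution of the search problem changes $f_1$ exactly on the yes-instances, so we also obtain the following.

\begin{corollary}
The deterministic version of \PR{} is $\NP$-hard for every fixed $k\ge3$.
\end{corollary}

We reduce from the following $\NP$-complete problem (\citealp{Schaefer}; \citealp[Problem~LO4]{GJ}).

\begin{quote}
\textsc{Positive One-in-Three Sat}:\\
\textbf{Input:} $m\ge1$ clauses, each a triple of Boolean variables. Every variable occurs in some clause.\\
\textbf{Question:} does some assignment make exactly one variable of each clause true?
\end{quote}

The idea is that consecutive pairs around a ring of six slots span the solutions of one linear equation, which can represent a clause. Two partitions suffice to hold the pairs of all the rings.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
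It suffices to treat $k=3$, since repeating an input does not change $W$.

\xhdr{Features and input predictors}
Let $L$ consist of the variables and two new labels $\T$ and $\F$. For each clause $(a,b,c)$, create a ring of slots $1,\dots,6$ with labels
\[
a,\ \T,\ b,\ \F,\ c,\ \F.
\]
Let $E$ be the set of all $6m$ slots, and let $\ell:E\to L$ be the labeling, which is onto. The feature space consists of two copies of $E$, and the inputs are as follows.
\begin{itemize}
\item For $f_1$, the first copy is a single cell $A$, and the second copy is partitioned by label.
\item For $f_2$, each of the pairs $\{1,2\},\{3,4\},\{5,6\}$ in each ring gives one cell, made of both copies of both slots.
\item For $f_3$, do the same with the pairs $\{2,3\},\{4,5\},\{6,1\}$.
\end{itemize}
Take $\lambda$ uniform, and let all Bayes probabilities and predictions be $1/2$ (these values play no role). The construction takes polynomial time.

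\xhdr{The row space}
The indicators of the pairs span the space
\[
V=\{\tau\in\R^E:\ \tau_1+\tau_3+\tau_5=\tau_2+\tau_4+\tau_6\text{ in every ring}\},
\]
because each pair has one odd and one even slot, and the five pairs $\{1,2\},\{2,3\},\dots,\{5,6\}$ of a ring have independent indicators. Write feature vectors as elements of $\R^E\times\R^E$. The cells of $f_2$ and $f_3$ span the vectors $(\tau,\tau)$ with $\tau\in V$. The label cells span the vectors $(0,z\circ\ell)$ with $z\in\R^L$. The remaining cell adds nothing, since $\one_A=(\one,\one)-(0,\one)$. Thus
\begin{equation}
\label{eq:rowspace}
W=\{(\tau,\ \tau-z\circ\ell):\ \tau\in V,\ z\in\R^L\}.
\end{equation}

\xhdr{The splittable cells}
By Eqn.~\eqref{eq:rowspace}, a vector of $W$ that vanishes on the first copy is constant on each label cell. So no label cell is splittable. The vectors of $W$ that vanish on the second copy are the $(z\circ\ell,0)$ with $z\circ\ell\in V$. So $A$ is splittable if and only if some nonconstant $z\in\{0,1\}^L$ satisfies
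\begin{equation}
\label{eq:clause}
z_a+z_b+z_c=z_\T+2z_\F\qquad\text{for every clause }(a,b,c).
\end{equation}
If $z_\T=z_\F$, the right side is $0$ or $3$, which forces $z$ to be constant. Also, $z\mapsto\one-z$ preserves Eqn.~\eqref{eq:clause}. Hence a nonconstant solution exists if and only if there is a solution with $z_\T=1$ and $z_\F=0$. These solutions are exactly the one-in-three assignments.
\end{proof}

\subsection{\texorpdfstring{Efficient Algorithm with $k=2$}{Efficient Algorithm with k=2}}

\begin{theorem}
\label{thm:two}
For $k=2$, the deterministic version of \PR{} is solvable in polynomial time.
\end{theorem}

The algorithm splits cells until their indicators are atoms. The next lemma turns a real vector into a set along which to split.

\begin{lemma}[Supports are observable]
\label{lem:support}
Let $k=2$. If $w\in W$ vanishes outside a cell $A$ of an input, then $\supp(w)$ is observable.
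\end{lemma}

\begin{proof}
Say $A$ is a cell of $f_1$. Write $w=\alpha-\beta$, where $\alpha$ is constant on each cell of $f_1$ and $\beta$ is constant on each cell of $f_2$. Adding the same constant to both, assume $\alpha=0$ on $A$. Then $w=-\beta$ on $A$ and $\alpha=\beta$ outside $A$, so
\[
\one_{\supp(w)}=\one_{\supp(\beta)}-\one_{\supp(\alpha)}.
\]
Each support on the right is a union of cells of one input, so the right side lies in $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Start with the partition of $f_j$. We maintain a refinement of it into observable cells. Suppose a current cell $S$ is such that $\one_S$ is not an atom. Take $w\in\B(\one_S)$ that is not constant on $S$, and take any $x\in S$. Then $S'=\supp(w-w_x\one_S)$ is a nonempty subset of $S\setminus\{x\}$, and it is observable by Lemma~\ref{lem:support}. Replace $S$ by $S'$ and $S\setminus S'$.

After at most $n-1$ such steps, each taking polynomial time, every cell indicator is an atom, so no cell is splittable. By Lemma~\ref{lem:det}, the resulting predictor $g_j$ is undominated in $\Gdet$, and it either dominates $f_j$ or equals $f_j$. In both cases it is a correct output.
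\end{proof}

\section{Efficient Algorithm for Randomized Predictors}
\label{sec:random}

We now allow randomized inputs and outputs, and any $k$. This section does not depend on Section~\ref{sec:det}.

\begin{theorem}
\label{thm:random}
\PR{} is solvable in time polynomial in the input size.
\end{theorem}

The algorithm splits every input vector into atoms. Lemma~\ref{lem:reverse} shows that this is enough, and Lemma~\ref{lem:split} shows how to do it.

\begin{lemma}[Garblings onto atoms are reversible]
\label{lem:reverse}
Let $g,h\in\G$ with $h\succeq g$. If every vector of $g$ is an atom, then $g\succeq h$ and every vector of $h$ is an atom.
\end{lemma}

\begin{proof}
Each summand in Eqn.~\eqref{eq:garble} is a nonnegative vector of $W$, so it lies in $W(v_{g,s})=\R v_{g,s}$. Thus there are numbers $K(t\mid s)\ge0$ with
\[
H(s\mid t)\,v_{h,t}=K(t\mid s)\,v_{g,s}\qquad\text{for all }s,t.
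\]
Summing over $t$ gives $\sum_tK(t\mid s)=1$. Summing over $s$ gives $v_{h,t}=\sum_sK(t\mid s)\,v_{g,s}$. So $K$ is a garbling, and $g\succeq h$. Finally, each $t$ has $H(s\mid t)>0$ for some $s$, and then $v_{h,t}$ is a positive multiple of the atom $v_{g,s}$.
\end{proof}

To find atoms, we subtract as much of one vector from another as nonnegativity permits. For a nonnegative $u\in W$ and a vector $w\in W(u)$ with a positive entry, define
\[
u\ominus w=u-\theta w,\qquad\text{where}\quad\theta=\min_{x:\,w_x>0}\frac{u_x}{w_x}>0.
\]
The result is a nonnegative vector of $W$ whose support is a proper subset of $\supp(u)$. It is nonzero if $w\notin\R u$.

\begin{algorithm}[H]
\caption{\textsc{Split}$(v)$}
$r\gets v$\;
\While{$r\ne0$}{
  $u\gets r$\;
  \lWhile{some $w\in\B(u)$ is not in $\R u$}{$u\gets u\ominus w$}
  let $w$ be the only vector of $\B(u)$\;
  output $r-(r\ominus w)$, and set $r\gets r\ominus w$\;
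}
\end{algorithm}

\begin{lemma}[Splitting into atoms]
\label{lem:split}
For each row $v$ of $M$, \textsc{Split}$(v)$ runs in polynomial time and outputs at most $n$ atoms with sum $v$.
\end{lemma}

\begin{proof}
Each loop shrinks a support, so it ends within $n$ iterations. The inner loop keeps $u$ nonzero and nonnegative with $\supp(u)\subseteq\supp(r)$, and it stops when $u$ is an atom. The last $w$ is then a positive multiple of $u$. So $r\ominus w$ is defined, and the output $r-(r\ominus w)$ is an atom. The outputs telescope to $v$.

It remains to bound the numbers. Every basis is computed from $M$ and a subset of $[n]$, so all basis entries have absolute value at most some $\Delta$ with $\log\Delta$ polynomial in the size of $M$. Suppose $u=a/d$, where $d$ and the entries of $a$ are integers of absolute value at most $Q$. If $x$ attains the minimum defining $\theta$, then
\[
u\ominus w=\frac{w_x\,a-a_x\,w}{w_x\,d},
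\]
which has the same form with $2\Delta Q$ in place of $Q$. Since supports shrink, every value of $r$ or $u$ descends from $v$ through at most $n$ such steps. So these integers gain at most $n\log_2(2\Delta)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix $j$. If every vector of $f_j$ is an atom, then no member of $\G$ dominates $f_j$ by Lemma~\ref{lem:reverse}, and we output $f_j$.

Otherwise, apply \textsc{Split} to every vector of $f_j$. The resulting atoms sum to $\one$, so they form a constructible predictor $g_j\succeq f_j$, which we output. By the first conclusion of Lemma~\ref{lem:reverse}, $g_j$ is undominated in $\G$. By the second, $f_j\not\succeq g_j$, because some vector of $f_j$ is not an atom. Hence $g_j\succ f_j$.

The atom tests and the predictions take polynomial time by Section~\ref{sec:linear}, and the splitting does by Lemma~\ref{lem:split}.
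\end{proof}

\begin{remark}
The predictors built in Theorem~\ref{thm:two} consist of atoms. By Lemma~\ref{lem:reverse}, they are undominated even among randomized constructible predictors.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Edmonds(1967)]{Edmonds}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

\bibitem[Ekbatani et~al.(2021)]{ENV}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh.
Circuit imbalance measures and linear programming.
arXiv:2108.03616, 2021.

\bibitem[Garey and Johnson(1979)]{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem[Kao(1997)]{Kao}
M.-Y. Kao.
Efficient detection and protection of information in cross tabulated tables II: Minimal linear invariants.
\emph{Journal of Combinatorial Optimization}, 1:187--202, 1997.

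\bibitem[Martens and de~Muynck(1990)]{MdM}
H.~Martens and W.~M. de~Muynck.
Nonideal quantum measurements.
\emph{Foundations of Physics}, 20:255--281, 1990.

\bibitem[Mezzini(2007)]{Mezzini}
M.~Mezzini.
Finding a nonempty algebraic subset of an edge set in linear time.
\emph{Journal of Graph Algorithms and Applications}, 11(1):239--257, 2007.

\bibitem[M\"uller and Regensburger(2015)]{MR}
S.~M\"uller and G.~Regensburger.
Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis.
arXiv:1512.00267, 2015.

\bibitem[Natura(2026)]{Natura}
B.~Natura.
Circuit diameter of polyhedra is strongly polynomial.
arXiv:2602.06958, 2026.

\bibitem[Rockafellar(1969)]{Rockafellar}
R.~T. Rockafellar.
The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of North Carolina Press, 1969.

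\bibitem[Schaefer(1978)]{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem[Tang and Zhang(2026a)]{TZ-aggregate}
W.~Tang and H.~Zhang.
Algorithmic expert aggregation.
arXiv:2607.08744, 2026.

\bibitem[Tang and Zhang(2026b)]{TZ-refine}
W.~Tang and H.~Zhang.
Refinement as a service: Algorithmic predictor refinement.
arXiv:2610.11415, 2026.

\end{thebibliography}

\end{document}
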